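\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}
\begin{frontmatter}
\title{A criterion in measure for approximate controllability of impulsive evolution equations with noncompact semigroups and bounded pointwise nonlinearities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Asadzade and Mahmudov proved that a semilinear impulsive evolution equation in a Hilbert space inherits approximate controllability from its linear part if the semigroup is compact and the nonlinearity is continuous and bounded. We extend this theorem to noncompact semigroups. The nonlinearity remains bounded. It is the sum of a continuous term whose range the semigroup makes relatively compact and a superposition operator that is Lipschitz in its noncompact arguments. We assume that the linear controls can approximate the response to any impulse at one instant, after which the dynamics is invertible. The approximation is in norm at the final time, but only in measure before it. The conclusion is finite-approximate controllability, and the earlier theorem is a special case. An example shows that exact controllability of the linear part cannot replace our assumption. We verify the assumption for wave equations in dimension at least two, with nondegenerate constant-coefficient jumps and a control on any nonempty open set. For bounded pointwise nonlinearities, continuous in the solution and Lipschitz in its first derivatives, these equations are approximately controllable in exactly the same times as their linear parts.
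\end{abstract}
\end{frontmatter}

\section{Introduction}

Impulsive differential equations (IDEs) describe processes whose continuous evolution is interrupted by jumps, such as a vibrating body that receives a series of blows; see \cite{laks}. In infinite dimensions one can seldom reach every state of such a process. The natural goal is approximate controllability ($\mathcal A$-controllability), which asks for a dense set of reachable states.

For equations without impulses, the passage from a linear system to its semilinear perturbations was studied by Naito \cite{naito}, by Naito and Seidman \cite{ns}, and, through the resolvent condition of \cite{basmah}, by Mahmudov \cite{mah}. Linear IDEs with controls in the jumps were treated in \cite{mah24}. Asadzade and Mahmudov \cite{AM} then considered the system
\begin{equation}\label{eq1}
\begin{cases}
\xi'(t)=A\xi(t)+\Omega u(t)+\kappa(t,\xi(t)), & t\in[0,b]\setminus\{t_1,\dots,t_p\},\\
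\xi(t_k^+)-\xi(t_k)=B_k\xi(t_k)+D_kv_k, & k=1,\dots,p,\\
\xi(0)=\xi_0 .
\end{cases}
\end{equation}
Here $0=t_0<t_1<\dots<t_p<t_{p+1}=b$, and $A$ generates a $C_0$-semigroup $S(t)$ on a Hilbert space $H$. The controls are $u\in L^2(0,b;U)$ and $v_k\in U_k$, where $U$ and $U_k$ are Hilbert spaces. The operators $\Omega$, $B_k$, $D_k$ are bounded.

The main result of \cite{AM}, Theorem 3.2 there, states that \eqref{eq1} is $\mathcal A$-controllable if its linear part is, $S(t)$ is compact for $t>0$, and $\kappa$ is continuous and bounded. The sequel \cite{AM2} treats finite-approximate controllability in the sense of \cite{zua97}, again for compact semigroups. Compactness excludes wave equations, since a group on an infinite-dimensional space is never compact. In particular, this hypothesis cannot be met in \cite[Theorem 5.1]{AM}.

Two ways around compactness are well known. If the linear system is $\mathcal A$-controllable on arbitrarily short final intervals, one can act so late that a bounded nonlinearity has little effect \cite{bg,gl}; see \cite{hp} for a recent finite-dimensional version. Finite speed of propagation rules this out for locally controlled waves. Alternatively, one can start from exact controllability of the linear equation \cite{zua93,jl}. For waves in several dimensions, this requires a geometric condition on the control region. Without that condition, linearizing along trajectories leads to time-dependent potentials, for which local unique continuation can fail \cite{ab}.

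We use a different observation. A bounded nonlinearity that acts pointwise barely notices what the state does on a space-time set of small measure, however large the state is there. It is therefore enough that the linear controls approximate \emph{in measure} the response to one arbitrary impulse. This leads to the following results.

\begin{itemize}
\item Theorem \ref{main} gives finite-approximate controllability of \eqref{eq1} under this linear condition, provided the dynamics after the impulse is invertible. The nonlinearity is bounded, and its noncompact part is pointwise and Lipschitz in its noncompact arguments. The theorem contains both \cite[Theorem 3.2]{AM} and the short-interval result for bounded Lipschitz nonlinearities.
\item Theorem \ref{counter} shows that some additional linear condition is needed. A nonlinearity built from the cosine can destroy the $\mathcal A$-controllability of an exactly controllable system.
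\item Theorem \ref{sim} derives our condition from local unique continuation, for second-order systems in dimension $n\ge2$ with nondegenerate constant-coefficient jumps. For the wave equation, Theorem \ref{wave} gives the sharp control time from any nonempty open set. The bounded nonlinearity may have any sign, be merely measurable in $(t,x)$, and depend in a Lipschitz way on first derivatives. The number and spacing of the impulses play no role.
\end{itemize}

Several ingredients are classical. Schauder's theorem is used as in \cite{ns,mah,AM}. Joining a forward and a backward solution is familiar from hyperbolic control \cite{lirao}. The duality between unique continuation and Runge approximation goes back to Lax \cite{lax} and Malgrange, and our thin channels imitate Runge's pole pushing. We cross the jumps by a transmutation, in the spirit of \cite{miller}. The unique continuation theorem for waves is due to Tataru \cite{tataru}.

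Section 2 contains the definitions and hypotheses. Section 3 proves the main theorem and gives the counterexample. Section 4 treats second-order IDEs, and Section 5 gives applications.

\section{Theoretical background}

All spaces are real and $H$ is separable. This loses nothing in the setting of \cite{AM}: a complex space can be viewed as a real one, and a space carrying a compact $C_0$-semigroup is separable.

For $0\le s\le t\le b$, let $T(t,s)=S(t-s)$ if $[s,t)$ contains no impulse time. If it contains exactly $t_i,\dots,t_k$, let
\[
T(t,s)=S(t-t_k)(I+B_k)S(t_k-t_{k-1})\cdots(I+B_i)S(t_i-s).
\]
Then $T(t,r)T(r,s)=T(t,s)$, and $\|T(t,s)\|\le M$ for some $M$.

Let $\mathcal B$ be the space of bounded Borel functions $[0,b]\to H$ with the supremum norm. We say that $y_j\to y$ \emph{boundedly} if $(y_j)$ is bounded in $\mathcal B$ and $y_j(t)\to y(t)$ for every $t$. For $g\in L^2(0,b;H)$ and $w=(u,v_1,\dots,v_p)$ in $W=L^2(0,b;U)\times U_1\times\dots\times U_p$, put
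\[
(\Lambda g)(t)=\int_0^tT(t,s)g(s)\,ds,\qquad
(Lw)(t)=(\Lambda\Omega u)(t)+\sum_{t_k<t}T(t,t_k^+)D_kv_k .
\]
A mild solution of \eqref{eq1} is a function $\xi\in\mathcal B$ such that
\[
\xi=T(\cdot,0)\xi_0+Lw+\Lambda\kappa(\cdot,\xi).
\]
It is automatically piecewise continuous, and this is the notion used in \cite{AM}. Let $\mathcal R(b,\xi_0)$ be the set of values $\xi(b)$ of all mild solutions, for all $w\in W$.

\begin{definition}
System \eqref{eq1} is \emph{$\mathcal A$-controllable} if $\mathcal R(b,\xi_0)$ is dense in $H$ for every $\xi_0$. It is \emph{finite-approximately controllable} if, for all $\xi_0,h\in H$, $\varepsilon>0$ and every finite-rank orthogonal projection $\pi$, some $h'\in\mathcal R(b,\xi_0)$ satisfies $\|h'-h\|<\varepsilon$ and $\pi h'=\pi h$.
\end{definition}

The linear part is $\mathcal A$-controllable exactly when

\medskip
$(A_0)$ the subspace $\{(Lw)(b):w\in W\}$ is dense in $H$.
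\medskip

To describe pointwise nonlinearities, fix a finite measure space $(X,\mu)$, separable Hilbert spaces $Y_0,Y_1,Z$, and bounded linear operators
\[
C_0:H\to L^2(X;Y_0),\qquad C_1:H\to L^2(X;Y_1),\qquad G:L^2(X;Z)\to H,
\]
with $C_0$ \emph{compact}. Any of them may be zero. Put $C=(C_0,C_1)$, $Y=Y_0\times Y_1$, $Q=[0,b]\times X$ and $d\nu=dt\,d\mu$. For $y\in\mathcal B$ we regard $Cy$ as an element of $L^2(Q;Y)$, and set
\[
[y]=\|y(b)\|+\int_Q\min\{1,|Cy|\}\,d\nu,\qquad \mathfrak d(y)=\inf_{w\in W}[y-Lw].
\]
Thus $[y_j]\to0$ means that $y_j(b)\to0$ in $H$ and $Cy_j\to0$ in measure. This holds, for instance, if $y_j\to0$ boundedly. For a constant $c_0$ and all $\alpha\in\mathbb R$,
\begin{equation}\label{F}
[y+y']\le[y]+[y'],\qquad[\alpha y]\le\max\{1,|\alpha|\}\,[y],\qquad[y]\le c_0\|y\|_{\mathcal B}.
\end{equation}

Given $\tau\in[0,b]$, the response to an impulse $z\in H$ at time $\tau$ is
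\[
(Jz)(t)=0\quad(t<\tau),\qquad (Jz)(t)=T(t,\tau)z\quad(t\ge\tau).
\]

\begin{definition}
A function $y\in\mathcal B$ is \emph{simulable} if $\mathfrak d(y)=0$. We write $\mathcal E_\tau$ for the set of $z\in H$ such that $Jz$ is simulable.
\end{definition}

By \eqref{F}, simulable functions form a linear space that is closed under limits in $[\,\cdot\,]$, and $\mathcal E_\tau$ is a closed subspace of $H$. We consider nonlinearities
\begin{equation}\label{kappa}
\kappa(t,\xi)=\kappa_0(t,\xi)+Gf\big(t,\cdot,(C_0\xi)(\cdot),(C_1\xi)(\cdot)\big)
\end{equation}
under the following hypotheses.

\medskip
$(H_0)$ There is $\tau\in[0,b]$ with $\mathcal E_\tau=H$. If $\tau<b$, then $S$ extends to a $C_0$-group and $I+B_k$ is invertible whenever $t_k\ge\tau$.

\medskip
$(H_1)$ The map $\kappa_0:[0,b]\times H\to H$ is continuous and bounded, and $S(t)\kappa_0([0,b]\times H)$ is relatively compact for every $t>0$.

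\medskip
$(H_2)$ The function $f:Q\times Y_0\times Y_1\to Z$ is bounded. Moreover, $f(t,x,a,c)$ is measurable in $(t,x)$, continuous in $(a,c)$, and Lipschitz in $c$ uniformly in $(t,x,a)$.
\medskip

No constant is required to be small. Hypothesis $(H_0)$ involves only linear data, and for $C=0$ and $\tau=b$ it is $(A_0)$. Like $(A_0)$, it has a resolvent form. For measurable $E\subset Q$, define
\[
R_Ey=\big(\mathbf 1_{Q\setminus E}\,Cy,\ y(b)\big)\in L^2(Q;Y)\times H,\qquad \Gamma_E=(R_EL)(R_EL)^* .
\]

\begin{lemma}\label{crit}
Let $y\in\mathcal B$. The conditions
\begin{equation}\label{res}
R_Ey\in\overline{R_ELW}\qquad\text{and}\qquad\lim_{\alpha\to0^+}\alpha(\alpha I+\Gamma_E)^{-1}R_Ey=0
\end{equation}
are equivalent, and they imply $\mathfrak d(y)\le\nu(E)$. The function $y$ is simulable if and only if \eqref{res} holds for sets $E$ of arbitrarily small measure.
\end{lemma}

\begin{proof}
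By the spectral theorem, $\alpha(\alpha I+\Gamma_E)^{-1}$ converges strongly to the orthogonal projection onto $\ker\Gamma_E=(R_ELW)^\perp$. This gives the equivalence. If $R_ELw_j\to R_Ey$, then $\limsup_j[y-Lw_j]\le\nu(E)$. Conversely, if $[y-Lw_j]\to0$, then a subsequence of $CLw_j$ tends to $Cy$ almost everywhere. By Egorov's theorem, it converges uniformly outside a set of arbitrarily small measure.
\end{proof}

\section{$\mathcal A$-controllability of IDEs with noncompact semigroups}

We first steer the system by an ideal impulse at time $\tau$. We then replace that impulse by true controls and close the argument with a fixed point.

Assume $(H_1)$ and $(H_2)$. For measurable $a:Q\to Y_0$ and $\xi\in\mathcal B$, let
\[
\mathcal F(a,\xi)(t)=Gf\big(t,\cdot,a(t,\cdot),C_1\xi(t)\big).
\]
There are constants $N$ and $\ell$, independent of $a,\xi,\xi'$, such that for almost every $t$
\[
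\sup\|\kappa_0\|+\|\mathcal F(a,\xi)(t)\|\le N,\qquad
\|\mathcal F(a,\xi)(t)-\mathcal F(a,\xi')(t)\|\le\ell\|\xi(t)-\xi'(t)\| .
\]
By the contraction principle in an exponentially weighted norm, for each $y\in\mathcal B$ the equation
\[
\xi=y+\Lambda\mathcal F(a,\xi)
\]
has a unique solution $\xi=\Sigma(y,a)\in\mathcal B$. The point of the next lemma is that the functions $e_j$ need not be bounded in any norm.

\begin{lemma}\label{stab}
Suppose that $y_j\to y$ boundedly and $a_j\to a$ in measure. Let $e_j\in\mathcal B$ satisfy $C_1e_j\to0$ in measure. Then
\[
\Sigma(y_j+e_j,a_j)-e_j\to\Sigma(y,a)\quad\text{boundedly}.
\]
\end{lemma}

\begin{proof}
Put $\xi=\Sigma(y,a)$ and $\zeta_j=\Sigma(y_j+e_j,a_j)-e_j$. Then
\[
\zeta_j-\xi=r_j+\Lambda\big(\mathcal F(a_j,\zeta_j+e_j)-\mathcal F(a_j,\xi+e_j)\big),
\]
where
\[
r_j=y_j-y+\Lambda\big(\mathcal F(a_j,\xi+e_j)-\mathcal F(a,\xi)\big).
\]
Every subsequence of $(a_j,C_1\xi+C_1e_j)$ has a further subsequence that tends to $(a,C_1\xi)$ almost everywhere. By $(H_2)$ and dominated convergence, $\mathcal F(a_j,\xi+e_j)\to\mathcal F(a,\xi)$ in $L^2(0,b;H)$. Hence $r_j\to0$ boundedly. Gronwall's inequality gives
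\[
\|\zeta_j(t)-\xi(t)\|\le\|r_j(t)\|+M\ell e^{M\ell b}\int_0^b\|r_j(s)\|\,ds,
\]
and the claim follows.
\end{proof}

Now assume $(H_0)$ as well, and fix $\xi_0$, $h$ and a finite-rank orthogonal projection $\pi$. For $\tau\le t\le b$, the operator $T(b,t)$ is invertible, with $\|T(b,t)^{-1}\|\le M'$ for some $M'$. Put
\[
y_g=T(\cdot,0)\xi_0+\Lambda g,\qquad r_0=M'\big(\|h\|+1+M\|\xi_0\|+MbN\big).
\]
Let $K$ be the closed convex hull of the range of $\kappa_0$, and define
\begin{align*}
\mathcal K_0&=\{g\in L^2(0,b;H):g(t)\in K\text{ a.e.}\},\\
\mathcal K_1&=\{C_0(y_g+Jz):\ \|g(t)\|\le N\text{ a.e.},\ \|z\|\le r_0\}\subset L^2(Q;Y_0),\\
\mathcal K_2&=\{q\in\pi H:\|q\|\le1\}.
\end{align*}
We give $\mathcal K_0$ the weak topology and the other two sets the norm topology.

\begin{lemma}\label{comp}
The set $\mathcal K=\mathcal K_0\times\mathcal K_1\times\mathcal K_2$ is nonempty, convex, compact and metrizable. If $g_j\to g$ in $\mathcal K_0$, then $\Lambda g_j\to\Lambda g$ boundedly.
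\end{lemma}

\begin{proof}
Bounded closed convex subsets of a separable Hilbert space are weakly compact and weakly metrizable. This applies to $\mathcal K_0$ and to the set of pairs $(g,z)$ in the definition of $\mathcal K_1$. If such pairs converge weakly, then $(y_g+Jz)(t)$ converges weakly for each $t$, with a uniform bound. Since $C_0$ is compact, $C_0(y_g+Jz)$ converges in $L^2(Q;Y_0)$. Thus $\mathcal K_1$ is a continuous affine image of a compact convex set. This proves the first assertion.

For the second, $(\Lambda g_j)(t)$ converges weakly to $(\Lambda g)(t)$, with a uniform bound. It suffices to show that $\{(\Lambda g)(t):g\in\mathcal K_0\}$ is relatively compact. Now $(\Lambda g)(t)$ is a finite sum of fixed bounded operators applied to integrals $\int_{s_1}^{s_2}S(s_2-s)g(s)\,ds$. Uniformly in $g$, such an integral differs by $O(\delta)$ from
\[
\int_{s_1}^{s_2-\delta}S(s_2-\delta-s)S(\delta)g(s)\,ds .
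\]
The last integral lies in a fixed multiple of the closed convex hull of $\bigcup_{0\le s\le b}S(s)\overline{S(\delta)K}$. This hull is compact by $(H_1)$, so the set in question is totally bounded.
\end{proof}

\begin{lemma}\label{ideal}
There is a continuous map $z:\mathcal K\to H$ such that, for every $\lambda=(g,a,q)\in\mathcal K$,
\[
\Sigma\big(y_g+Jz(\lambda),a\big)(b)=h+q,\qquad\|z(\lambda)\|\le r_0 .
\]
\end{lemma}

\begin{proof}
Let $\xi^-=\Sigma(y_g,a)$. The contraction principle gives a unique bounded solution $\xi^+$ on $[\tau,b]$ of the backward equation
\begin{equation}\label{back}
\xi^+(t)=T(b,t)^{-1}\Big(h+q-\int_t^bT(b,s)\big(g+\mathcal F(a,\xi^+)\big)(s)\,ds\Big).
\end{equation}
For $\tau=b$ this just says that $\xi^+(b)=h+q$. Put $z(\lambda)=\xi^+(\tau)-\xi^-(\tau)$. For $t\ge\tau$ we have
\[
\xi^+(t)=T(t,\tau)\xi^+(\tau)+\int_\tau^tT(t,s)\big(g+\mathcal F(a,\xi^+)\big)(s)\,ds,
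\]
as one checks by applying $T(b,t)$ to both sides. Hence the function $\xi$ equal to $\xi^-$ on $[0,\tau)$ and to $\xi^+$ on $[\tau,b]$ is $\Sigma(y_g+Jz(\lambda),a)$. It satisfies $\xi(b)=h+q$, that is,
\[
T(b,\tau)z(\lambda)=h+q-T(b,0)\xi_0-\Lambda\big(g+\mathcal F(a,\xi)\big)(b).
\]
This gives $\|z(\lambda)\|\le r_0$.

By Lemmas \ref{stab} and \ref{comp}, $\xi^-(\tau)$ is continuous in $\lambda$. Along a convergent sequence in $\mathcal K$, the term
\[
\int_t^bT(b,s)g(s)\,ds=(\Lambda g)(b)-T(b,t)(\Lambda g)(t)
\]
converges boundedly. The proof of Lemma \ref{stab}, with $e_j=0$ and time reversed, therefore applies to \eqref{back}. It shows that $\xi^+(\tau)$ is continuous in $\lambda$.
\end{proof}

Let $(\phi_i)$ be an orthonormal basis of $H$, and let $\Pi_j$ be the projection onto the span of the $\phi_i$ with $i\le j$. By $(H_0)$ there are controls $w_{ij}$ with $[Lw_{ij}-J\phi_i]\le j^{-2}$. Define bounded linear maps $w_j:H\to W$ and $e_j:H\to\mathcal B$ by
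\[
w_j(z)=\sum_{i\le j}\langle z,\phi_i\rangle w_{ij},\qquad e_j(z)=Lw_j(z)-Jz .
\]
By \eqref{F},
\begin{equation}\label{err}
[e_j(z)]\le j^{-1}\max\{1,\|z\|\}+c_0M\|z-\Pi_jz\|,
\end{equation}
which tends to zero uniformly on compact subsets of $H$.

Let $\varrho$ be the radial retraction of $\pi H$ onto $\mathcal K_2$. For $\lambda=(g,a,q)\in\mathcal K$, put
\begin{equation}\label{xi}
z=z(\lambda),\qquad e=e_j(z),\qquad\xi=\Sigma(y_g+Jz+e,\ a+C_0e),
\end{equation}
and define
\[
F_j(\lambda)=\Big(\kappa_0(\cdot,\xi),\ C_0(\xi-e),\ \varrho\big(\pi(h+q-\xi(b))\big)\Big).
\]

\begin{theorem}\label{fix}
Under $(H_0)$--$(H_2)$, each $F_j$ has a fixed point in $\mathcal K$. At a fixed point, the function $\xi$ in \eqref{xi} is a mild solution of \eqref{eq1} for the control $w_j(z)$.
\end{theorem}

\begin{proof}
\textbf{Step 1.} We show that $F_j$ maps $\mathcal K$ into itself. This is clear for the first and third components. For the second, note that $\xi-e=y_{g'}+Jz$ with $g'=g+\mathcal F(a+C_0e,\xi)$. Since $\|g'(t)\|\le N$ almost everywhere and $\|z\|\le r_0$, we have $C_0(\xi-e)\in\mathcal K_1$.

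\textbf{Step 2.} We show that $F_j$ is continuous. Along a convergent sequence in $\mathcal K$, the vectors $z$ converge in $H$ by Lemma \ref{ideal}. Since $j$ is fixed, the functions $Jz$ and $e$ converge in $\mathcal B$. By Lemma \ref{comp}, and Lemma \ref{stab} with zero errors, the functions $\xi$ converge boundedly. By dominated convergence, all three components of $F_j$ converge in norm.

The Schauder--Tychonoff theorem now gives a fixed point. At that point $g=\kappa_0(\cdot,\xi)$ and $a+C_0e=C_0\xi$. Since $Jz+e=Lw_j(z)$, the last equation in \eqref{xi} becomes $\xi=T(\cdot,0)\xi_0+Lw_j(z)+\Lambda\kappa(\cdot,\xi)$.
\end{proof}

\begin{theorem}\label{main}
Let $\kappa$ have the form \eqref{kappa}, and let $(H_0)$--$(H_2)$ hold. Then system \eqref{eq1} is finite-approximately controllable on $[0,b]$. In particular, it is $\mathcal A$-controllable.
\end{theorem}

\begin{proof}
Let $\lambda_j=(g_j,a_j,q_j)$ be a fixed point of $F_j$, and let $\xi_j$ be the corresponding mild solution. Put $z_j=z(\lambda_j)$ and $\tilde e_j=e_j(z_j)$. The set $\mathcal K$ does not depend on $j$, so along a subsequence $\lambda_j\to\lambda=(g,a,q)$ and $z_j\to z(\lambda)$. By \eqref{err}, $[\tilde e_j]\to0$.

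Thus $y_{g_j}+Jz_j\to y_g+Jz(\lambda)$ boundedly, while $a_j+C_0\tilde e_j\to a$ and $C_1\tilde e_j\to0$ in measure. Lemmas \ref{stab} and \ref{ideal} give
\[
\xi_j(b)-\tilde e_j(b)\to\Sigma\big(y_g+Jz(\lambda),a\big)(b)=h+q .
\]
Since $\tilde e_j(b)\to0$, it follows that $h+q_j-\xi_j(b)\to0$. For large $j$, the third component of the fixed-point equation therefore reads
\[
q_j=\pi\big(h+q_j-\xi_j(b)\big).
\]
This gives both $\pi\xi_j(b)=\pi h$ and $q_j\to0$. Consequently $\xi_j(b)\to h$.
\end{proof}

\begin{corollary}\label{cor}
System \eqref{eq1} is finite-approximately controllable in each of the following cases.
\begin{enumerate}
\item[(a)] Condition $(A_0)$ holds, $S(t)$ is compact for $t>0$, and $\kappa$ is continuous and bounded.
\item[(b)] The system $\xi'=A\xi+\Omega u$ is $\mathcal A$-controllable on arbitrarily short intervals, and $\kappa=\kappa_0+\kappa_1$. Here $\kappa_0$ satisfies $(H_1)$, and $\kappa_1$ is continuous, bounded and uniformly Lipschitz in $\xi$.
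\end{enumerate}
\end{corollary}

\begin{proof}
Take $\tau=b$. In (a), take $C=0$, $f=0$ and $\kappa_0=\kappa$. In (b), let $X$ be one point of mass one, and take $Y_1=Z=H$, $C_0=0$, $C_1=G=I$ and $f=\kappa_1$. If $u$ is supported in $[b-\delta,b]\subset(t_p,b]$ and all $v_k$ vanish, then $[Lw-Jz]\le\|(Lw)(b)-z\|+\delta$. Hence $\mathcal E_b=H$.
\end{proof}

Case (a) has exactly the hypotheses of \cite[Theorem 3.2]{AM}. Case (b) with $\kappa_0=0$ is the situation of the short-interval method \cite{bg,gl}.

\begin{remark}\label{nec}
If $\kappa$ is bounded, then $\mathcal R(b,\xi_0)$ lies within a bounded distance of the subspace $\{(Lw)(b):w\in W\}$. So $(A_0)$ is necessary for the $\mathcal A$-controllability of \eqref{eq1}.
\end{remark}

Condition $(A_0)$ is not sufficient. Lipschitz self-maps of an infinite-dimensional ball without approximate fixed points are known to exist \cite{bs}. We construct a map of this kind that has the pointwise form \eqref{kappa}.

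\begin{theorem}\label{counter}
There is a system \eqref{eq1} with $A=0$, invertible operators $I+B_k$ and $\kappa(t,\xi)=G\cos(C_1\xi)$ that is not $\mathcal A$-controllable, although its linear part is exactly controllable.
\end{theorem}

\begin{proof}
Let $\phi_0,\phi_1,\dots$ be the standard basis of $\ell^2$. The map $n(i,k)=2^{i+1}3^k$ is injective, and $n(i,k)>\max\{i,k\}$. Define
\[
\mathcal Q(x)=\sum_{i,k\ge0}x_ix_k\phi_{n(i,k)},\qquad\mathcal N(x)=e^{-\|x\|^2/2}\big(\phi_0+2\mathcal Q(x)\big).
\]
Then $\|\mathcal Q(x)\|=\|x\|^2$ and $\mathcal Q(x)\perp\phi_0$.

\textbf{Step 1.} We write $\mathcal N$ in pointwise form. Let $g_i$ be independent standard Gaussian variables on a probability space $(X,\mu)$. The map $x\mapsto\hat x=\sum x_ig_i$ is an isometry into $L^2(X)$, and $\int\cos\hat x\,d\mu=e^{-\|x\|^2/2}$. Differentiating this identity twice gives
\[
\int(\delta_{ik}-g_ig_k)\cos\hat x\,d\mu=x_ix_ke^{-\|x\|^2/2}.
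\]
Hence $\mathcal N(x)=G_0\cos\hat x$, where
\[
G_0\varphi=\Big(\int\varphi\,d\mu\Big)\phi_0+2\sum_{i,k}\Big(\int(\delta_{ik}-g_ig_k)\varphi\,d\mu\Big)\phi_{n(i,k)} .
\]
The functions $\delta_{ik}-g_ig_k$ with $i\le k$ are orthogonal and have norm at most $\sqrt2$. So $G_0:L^2(X)\to\ell^2$ is bounded.

\textbf{Step 2.} We show that $\inf_x\|x-\mathcal N(x)\|>0$. Suppose that $\delta_j=\|x^j-\mathcal N(x^j)\|\to0$. Since $\mathcal N$ is bounded, we may assume that $\|x^j\|^2\to s$, and then $s=e^{-s}(1+4s^2)$. Thus $se^s\ge1$, so $s>1/2$ and $e^{-s}=s/(1+4s^2)<1/4$. For large $j$, the vector $x=x^j$ therefore satisfies
\[
\|x\|^2>\tfrac12,\qquad\sqrt2\,e^{-\|x\|^2/2}+\delta_j\le\tfrac1{\sqrt2}.
\]
Let $P_l$ be the projection onto the span of $\phi_0,\dots,\phi_{l-1}$, with $P_0=0$. Then $\|P_{l+1}\mathcal Q(x)\|\le\|P_lx\|^2$. If $\|P_lx\|^2\le1/2$, it follows that
\[
\|P_{l+1}x\|\le e^{-\|x\|^2/2}\big(1+4\|P_lx\|^4\big)^{1/2}+\delta_j\le\tfrac1{\sqrt2}.
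\]
By induction $\|x\|^2\le1/2$, a contradiction.

\textbf{Step 3.} Take $H=\ell^2\times\ell^2$, $U_1=U_2=\ell^2$, $A=0$, $\Omega=0$, $t_1=1$, $t_2=2$ and $b=3$. Let
\[
\kappa(t,(x,y))=(0,-\mathcal N(x)),\quad B_1=0,\quad B_2(x,y)=(y,0),\quad D_1v=(v,0),\quad D_2v=(0,v).
\]
Then $(Lw)(3)=(v_1,v_2)$, so the linear part is exactly controllable. For $\xi_0=(0,\phi_0)$, the semilinear solution satisfies $\xi(1)=0$ and $\xi(2)=(v_1,-\mathcal N(v_1))$. The first component of $\xi(3)$ is $v_1-\mathcal N(v_1)$. By Step 2, $0\notin\overline{\mathcal R(3,\xi_0)}$.
\end{proof}

\section{$\mathcal A$-controllability of second-order IDEs}

We now verify $(H_0)$ for hyperbolic systems. Let $X\subset\mathbb R^n$, $n\ge2$, be a bounded connected open set with smooth boundary. Fix a smooth Riemannian metric on $\overline X$, with volume $\mu$. Paths are piecewise smooth, and their lengths refer to this metric. For a nonempty open set $\omega\subset X$, let $d(x)$ be the infimum of the lengths of paths in $X$ from $\omega$ to $x$. Put
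\[
X_r=\{x\in X:d(x)<r\},\qquad d_*=\sup_Xd<\infty .
\]

Functions on $X$ take values in $\mathbb R^m$. Let $P$ be a second-order elliptic system with coefficients in $C^\infty(\overline X)$, symmetric in $L^2(X,\mu)$. We assume that the form of $P+c$ is coercive on $H^1_0(X)$ for some constant $c$. On $H=H^1_0(X)\times L^2(X)$, with $U=L^2(X)$, define
\begin{equation}\label{ops}
\begin{gathered}
A(\eta,\dot\eta)=(\dot\eta,-P\eta),\qquad G\varphi=(0,\varphi),\qquad\Omega u=G(\mathbf 1_\omega u),\\
C_0(\eta,\dot\eta)=\eta,\qquad C_1(\eta,\dot\eta)=(\eta,\dot\eta,\nabla\eta).
\end{gathered}
\end{equation}
Then $A$ generates a group, $D(A)$ is compactly embedded in $H$, and $C_0$ is compact. Let $\mathcal H_r$ be the closure of $C_c^\infty(X_r)\times C_c^\infty(X_r)$ in $H$.

Fix an interval $[\tau-r,\tau+r]\subset[0,b]$ with $r>0$. For the impulse times in $(\tau-r,\tau+r)$, we assume that there are real constants $\alpha_k,\beta_k,\gamma_k$ with
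\begin{equation}\label{jump}
(I+B_k)(\eta,\dot\eta)=(\alpha_k\eta,\ \beta_k\dot\eta+\gamma_k\eta),\qquad\alpha_k\beta_k(\alpha_k+\beta_k)\ne0 .
\end{equation}
The operators $D_k$ are arbitrary. We also assume unique continuation along paths for the equation without impulses.

\medskip
$(U)$ Let $O\subset X$ be open, and let $x_0,x_1$ be joined in $O$ by a path of length less than $l$. If $\Psi\in C^\infty((-l,l)\times O)$ solves $\Psi_{ss}+P\Psi=0$ and vanishes on $(-l,l)\times O_0$ for a neighbourhood $O_0$ of $x_0$, then $\Psi(0,x_1)=0$.
\medskip

Property $(U)$ holds for $P=-\Delta_X+V(x)$, where $\Delta_X$ is the Laplace--Beltrami operator and $V$ is smooth. This is the semi-global form of Tataru's theorem \cite{tataru}. See \cite[Theorem 3.21]{LL}, applied to a smooth connected neighbourhood of the path in $O$.

The following kernel allows us to use $(U)$ across the impulses.

\begin{lemma}\label{kernel}
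Let $0<\sigma<r$ be such that $(\tau-\sigma,\tau)$ contains no impulse time, and let $\rho\in C_c^\infty(\tau-\sigma,\tau)$ be scalar. There is a function $\vartheta(s,t)$, defined for $|s|<r-\sigma$ and $0\le t\le b$, with the following properties. It is smooth in each strip $t_k<t<t_{k+1}$ up to the edges, and
\[
\vartheta_{ss}=\vartheta_{tt}\text{ in each strip},\qquad\vartheta(0,\cdot)=\rho,\qquad\vartheta(s,t)=0\text{ for }|t-\tau|\ge|s|+\sigma .
\]
At each $t_k\in(\tau-r,\tau+r)$,
\begin{equation}\label{trans}
\vartheta(s,t_k^+)=\alpha_k\vartheta(s,t_k^-),\qquad
\vartheta_t(s,t_k^+)=\beta_k\vartheta_t(s,t_k^-)+\gamma_k\vartheta(s,t_k^-).
\end{equation}
\end{lemma}

\begin{proof}
Regard $s$ as time and $t\in\mathbb R$ as position, with interfaces at the points $t_k\in(\tau-r,\tau+r)$. For small $|s|$ take $\vartheta=\frac12(\rho(t+s)+\rho(t-s))$, which vanishes near the interfaces. We continue it for $s>0$ as a sum of two travelling waves in each strip. Near $t_k$, with $t'=t-t_k$, write
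\[
\vartheta=i_-(s-t')+o_-(s+t')\quad(t'<0),\qquad\vartheta=i_+(s+t')+o_+(s-t')\quad(t'>0).
\]
Here $i_\pm$ are the incoming waves and $o_\pm$ the outgoing ones. Conditions \eqref{trans} are equivalent to
\[
(\alpha_k+\beta_k)o_-'+\gamma_ko_-=2i_+'+(\beta_k-\alpha_k)i_-'-\gamma_ki_-,\qquad o_+=\alpha_k(i_-+o_-)-i_+ .
\]
Since $\alpha_k+\beta_k\neq0$, these equations with $o_-(0)=0$ determine smooth outgoing waves from the past of the incoming ones. The outgoing waves vanish until an incoming wave arrives.

Each incoming wave comes from the initial datum, or from an adjacent interface after a delay equal to the gap between the two interfaces. So the construction reaches $s=r-\sigma$ in finitely many steps. All waves travel with speed one, which gives the support property. Finally, extend $\vartheta$ evenly in $s$, in agreement with the formula near $s=0$.
\end{proof}

\begin{theorem}\label{sim}
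In the setting \eqref{ops} with $n\ge2$, assume $(U)$, and assume \eqref{jump} for the impulse times in $(\tau-r,\tau+r)$. Then $\mathcal H_r\subset\mathcal E_\tau$.
\end{theorem}

\begin{proof}
Let $\sigma$, $\rho$ and $\vartheta$ be as in Lemma \ref{kernel}, and put $l=r-\sigma$. For $\zeta\in L^2(X)$, write $y^\zeta=\Lambda G(\rho\zeta)$ for the response to the source $\rho(t)\zeta(x)$.

\textbf{Step 1.} We show that if $\zeta$ vanishes outside a compact set $K\subset X_l$, then
\begin{equation}\label{thin}
\mathfrak d(y^\zeta)\le b\,\mu(K).
\end{equation}
Let $\varepsilon>0$, and choose an open set $O_1$ with $K\subset O_1\subset X$ and $\mu(O_1)<\mu(K)+\varepsilon$. Join each $x\in K$ to $\omega$ by a path of length $l_x<l$. Choose a ball in $O_1$ centred at $x$ whose radial segments have length less than $l-l_x$. Finitely many of these balls cover $K$.

Because $n\ge2$, the corresponding paths have measure zero. They therefore have an open neighbourhood $O_2\subset X$ with $\mu(O_2)<\varepsilon$. Put $O=O_1\cup O_2$ and $E=[0,b]\times O$. Every point of $K$ is joined to $\omega\cap O$ by a path in $O$ of length less than $l$.

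Let $\Xi\in L^2(Q;Y)\times H$ be orthogonal to $R_ELW$. By the Riesz theorem there is $\psi\in L^2(Q)$ such that
\begin{equation}\label{riesz}
\langle\Xi,R_E\Lambda G\varphi\rangle=\int_Q\psi\cdot\varphi\,d\nu\qquad\text{for all }\varphi\in L^2(Q).
\end{equation}
Sources supported in $[0,b]\times\omega$ are controls, so $\psi=0$ on that set.

Fix $|s|<l$ and $\chi\in C_c^\infty(O)$. Let $y(t)=(\vartheta(s,t)\chi,\vartheta_t(s,t)\chi)$, taken left-continuous. This function has compact support in $(\tau-r,\tau+r)$. By \eqref{trans}, it satisfies $y(t_k^+)=(I+B_k)y(t_k)$ for all $k$. Between the impulses, $y'=Ay+G\varphi$ with $\varphi=\vartheta_{ss}\chi+\vartheta P\chi$. Hence $y=\Lambda G\varphi$. Moreover $R_Ey=0$, since $y(b)=0$ and $Cy$ vanishes outside $E$.

By \eqref{riesz} and the symmetry of $P$, the function
\[
\Psi(s,x)=\int_0^b\vartheta(s,t)\psi(t,x)\,dt
\]
therefore solves $\Psi_{ss}+P\Psi=0$ in $(-l,l)\times O$ in the sense of distributions. It is smooth in $s$ with values in $L^2(X)$. Interior elliptic regularity, applied repeatedly to $P\partial_s^j\Psi=-\partial_s^{j+2}\Psi$, shows that it is smooth in $(-l,l)\times O$. It vanishes for $x\in\omega$, so $(U)$ gives $\Psi(0,\cdot)=0$ on $K$. Thus
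\[
\langle\Xi,R_Ey^\zeta\rangle=\int_X\Psi(0,x)\cdot\zeta(x)\,d\mu=0 .
\]
Since $\Xi$ was arbitrary, $R_Ey^\zeta\in\overline{R_ELW}$. Lemma \ref{crit} gives $\mathfrak d(y^\zeta)\le b(\mu(K)+2\varepsilon)$, and \eqref{thin} follows.

\textbf{Step 2.} We show that $y^\zeta$ is simulable for every $\zeta\in C_c^\infty(X_l)$. For $\tau-\sigma\le t\le\tau$, integration by parts shows that $y^\zeta(t)\in D(A)$ for all $\zeta\in L^2(X)$, with
\[
Ay^\zeta(t)=\int_{\tau-\sigma}^t\rho'(s)S(t-s)G\zeta\,ds-\rho(t)G\zeta .
\]
For earlier times $y^\zeta(t)=0$, and for later times $y^\zeta(t)=T(t,\tau)y^\zeta(\tau)$. Hence $\zeta\mapsto y^\zeta(t)$ is a compact operator from $L^2(X)$ to $H$ for each $t$.

Now let $\zeta\in C_c^\infty(X_l)$ and $0<\theta<1$. Put
\[
\Theta=\mathbb Z^n+[0,\theta^{1/n}]^n,\qquad\zeta_j(x)=\theta^{-1}\mathbf 1_\Theta(jx)\zeta(x).
\]
The periodic functions $\mathbf 1_\Theta(j\,\cdot)$ converge weak-$*$ to their mean $\theta$. So $\zeta_j\to\zeta$ weakly in $L^2(X)$, and $y^{\zeta_j}\to y^\zeta$ boundedly. Also, $\zeta_j$ vanishes outside the compact set $K_j=\operatorname{supp}\zeta\cap j^{-1}\Theta$, and $\mu(K_j)\to\theta\mu(\operatorname{supp}\zeta)$. By \eqref{thin},
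\[
\mathfrak d(y^\zeta)\le\limsup_j\big([y^\zeta-y^{\zeta_j}]+b\mu(K_j)\big)\le b\,\theta\mu(X).
\]
Letting $\theta\to0$ proves the claim.

\textbf{Step 3.} Let $z=(z^0,z^1)$ with $z^0,z^1\in C_c^\infty(X_r)$. For all small $\sigma$, both supports lie in $X_{r-\sigma}$ and $(\tau-\sigma,\tau)$ contains no impulse time. Choose a nonnegative $\rho_\sigma\in C_c^\infty(\tau-\sigma,\tau)$ with integral one. By Step 2, applied to $\rho_\sigma$ and to $\rho_\sigma'$, the function
\[
y_\sigma=\Lambda G(\rho_\sigma z^1+\rho_\sigma'z^0)
\]
is simulable. It vanishes for $t\le\tau-\sigma$. Since $AGz^0=(z^0,0)$, integration by parts gives
\[
y_\sigma(t)=T(t,\tau)z_\sigma\quad(t\ge\tau),\qquad z_\sigma=\int\rho_\sigma(s)S(\tau-s)z\,ds .
\]
Therefore $[y_\sigma-Jz]\le\sigma\mu(X)+c_0M\|z_\sigma-z\|\to0$ as $\sigma\to0$, and $z\in\mathcal E_\tau$. Since $\mathcal E_\tau$ is closed, the theorem follows.
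\end{proof}

\begin{theorem}\label{second}
In addition to the hypotheses of Theorem \ref{sim}, suppose that $\mathcal H_r=H$, which holds if $r>d_*$. Suppose also that $I+B_k$ is invertible whenever $t_k\ge\tau+r$. Then \eqref{eq1} is finite-approximately controllable for every nonlinearity \eqref{kappa} satisfying $(H_1)$ and $(H_2)$.
\end{theorem}

\begin{proof}
The operators \eqref{jump} are invertible, so Theorem \ref{sim} gives $(H_0)$. Apply Theorem \ref{main}.
\end{proof}

\section{Applications}

Let $X\subset\mathbb R^n$, $n\ge2$, and $\omega$ be as in Section 4, and let $V\in C^\infty(\overline X)$. Consider in $H=H^1_0(X)\times L^2(X)$ the impulsive wave equation
\begin{equation}\label{weq}
\begin{cases}
\eta_{tt}-\Delta_X\eta+V\eta=\mathbf 1_\omega u+f(t,x,\eta,\eta_t,\nabla\eta), & t\ne t_k,\\
\eta=0 & \text{on }\partial X,\\
\eta(t_k^+)=\alpha_k\eta(t_k),\quad\eta_t(t_k^+)=\beta_k\eta_t(t_k)+\gamma_k\eta(t_k), & k=1,\dots,p,\\
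(\eta,\eta_t)(0)=\xi_0 .
\end{cases}
\end{equation}

\begin{theorem}\label{wave}
Let $\alpha_k\beta_k(\alpha_k+\beta_k)\ne0$ for all $k$. Let $f$ be bounded, measurable in $(t,x)$, continuous in the other variables, and uniformly Lipschitz in $(\eta_t,\nabla\eta)$.
\begin{enumerate}
\item[(a)] The following are equivalent:
\begin{enumerate}
\item[(i)] system \eqref{weq} is finite-approximately controllable on $[0,b]$;
\item[(ii)] it is $\mathcal A$-controllable on $[0,b]$;
\item[(iii)] its linear part is $\mathcal A$-controllable on $[0,b]$;
\item[(iv)] $\mathcal H_{b/2}=H$.
\end{enumerate}
These statements hold if $b>2d_*$ and fail if $b<2d_*$.
\item[(b)] Suppose that $f$ is also uniformly Lipschitz in $\eta$, and let $\Phi(t,s)$ be the flow of \eqref{weq} with $u=0$. Then, whatever the value of $b$,
\begin{equation}\label{closure}
\overline{\mathcal R(b,\xi_0)}=\Phi(b,b/2)\big(\Phi(b/2,0)\xi_0+\mathcal H_{b/2}\big).
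\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Take $\tau=r=b/2$. We begin with (b), where $f$ may be regarded as a function of $(t,x)$ and $C_1\xi$ alone. The equation is well posed in both time directions. So $\Phi(t,s)$ is a homeomorphism of $H$, and the right side of \eqref{closure} is closed.

Let $z\in\mathcal H_{b/2}$. Theorem \ref{sim} gives controls $w_j$ with $[Lw_j-Jz]\to0$. Apply Lemma \ref{stab} with $y_j=T(\cdot,0)\xi_0+Jz$ and $e_j=Lw_j-Jz$. It shows that the final states of \eqref{weq} for these controls tend to $\Phi(b,\tau)(\Phi(\tau,0)\xi_0+z)$. This proves one inclusion.

For the other, continuous dependence on $u$ lets us assume that $u$ vanishes outside $[\delta,b-\delta]$ for some $\delta\in(0,\tau)$. Let $\xi$ be the controlled solution. Let $\xi^-$ and $\xi^+$ be the uncontrolled solutions with $\xi^-(0)=\xi_0$ and $\xi^+(b)=\xi(b)$.

The difference $(\zeta,\zeta_t)=\xi-\xi^-$ vanishes for $t\le\delta$ and satisfies the jump conditions. Outside $\omega$,
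\[
|\zeta_{tt}-\Delta_X\zeta|\le c\,(|\zeta|+|\zeta_t|+|\nabla\zeta|).
\]
For $t\ge\delta$, the Lipschitz weight $\chi(t,x)=\max\{d(x)-t+\delta,0\}$ vanishes on $\omega$. With gradients taken in the metric, it satisfies $\chi_t+|\nabla\chi|\le0$ almost everywhere. Put
\[
\mathsf E(t)=\int_X\chi\,(\zeta^2+\zeta_t^2+|\nabla\zeta|^2)\,d\mu .
\]
The weighted energy identity gives $\mathsf E'\le c'\mathsf E$ between the impulses, and the jump conditions give $\mathsf E(t_k^+)\le c'\mathsf E(t_k)$. Hence $\mathsf E=0$, and $\xi(\tau)=\xi^-(\tau)$ on $\{d>\tau-\delta\}$.

The inverse jumps have the same form, so the same argument backward in time gives $\xi(\tau)=\xi^+(\tau)$ on this set. Thus $z=\xi^+(\tau)-\xi^-(\tau)$ vanishes on $\{d>\tau-\delta\}$. Approximate $z$ by pairs in $C_c^\infty(X)$. Multiply these by a Lipschitz function of $d$ equal to $1$ for $d\le\tau-\delta$ and to $0$ for $d\ge\tau-\delta/2$, and mollify. This shows that $z\in\mathcal H_{b/2}$. Since $\xi(b)=\Phi(b,\tau)(\xi^-(\tau)+z)$, part (b) is proved.

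In (a), Theorem \ref{second} gives (iv)$\Rightarrow$(i), and (i)$\Rightarrow$(ii) is trivial. Remark \ref{nec} gives (ii)$\Rightarrow$(iii). Part (b) with $f=0$ gives (iii)$\Rightarrow$(iv). If $b>2d_*$, then $X_{b/2}=X$ and (iv) holds. If $b<2d_*$, then all elements of $\mathcal H_{b/2}$ vanish on the nonempty open set $\{d>b/2\}$, and (iv) fails.
\end{proof}

\begin{remark}
The condition $\alpha_k+\beta_k\ne0$ cannot be dropped. Take $f=0$ and a single impulse at $b/2$ with $(\alpha_1,\beta_1,\gamma_1)=(1,-1,0)$. This impulse reverses time, so $T(b,s)G=-S(s)G$ for $s<b/2$. The states reachable from $0$ are then those of the equation without impulses in time $b/2$. Controllability therefore fails for all $b<4d_*$.
\end{remark}

\begin{example}\label{disc}
Let $X$ be the Euclidean unit disc and $\omega=\{|x|<R\}$, with $0<R<1$. Consider the sine-Gordon equation with saturated friction,
\[
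\eta_{tt}-\Delta\eta+\sin\eta+\tanh\eta_t=\mathbf 1_\omega u,\qquad\eta|_{\partial X}=0,
\]
whose velocity is halved at arbitrary instants $t_1,\dots,t_p$. Here $d_*=1-R$ and $X_{1-R}=X$. By Theorem \ref{wave}, the system is finite-approximately controllable if and only if $b\ge2(1-R)$. The semigroup is not compact, and the linear part is not $\mathcal A$-controllable on short intervals. The geometric control condition also fails for every $b$, since reflected rays close to the circle never meet $\omega$.
\end{example}

\begin{example}
A control in a jump can shorten this time. In Example \ref{disc}, let $b<2(1-R)$, $p=1$ and $t_1=\tau=b/2$. Add the jump control $D_1v=\chi v$, $v\in U_1=H$, where $\chi\in C^\infty(\overline X)$ equals $1$ near $\{|x|\ge R+b/2\}$.

For $z\in H$ we have $(1-\chi)z\in\mathcal H_{b/2}\subset\mathcal E_\tau$. Also $J(\chi z)(t)=(Lw)(t)$ for $t\neq\tau$, where $u=0$ and $v_1=(I+B_1)z$. Hence $\mathcal E_\tau=H$, and Theorem \ref{main} gives finite-approximate controllability. If $\chi$ vanishes on a nonempty open set, neither control suffices alone, by Example \ref{disc} and Remark \ref{nec}.
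\end{example}

\begin{example}
Consider the Lam\'e system $P=-c_1^2\Delta-(c_2^2-c_1^2)\nabla\operatorname{div}$, with $m=n\ge2$ and constants $0<c_1\le c_2$. Measure paths by their Euclidean length divided by $c_1$.

We check $(U)$. If $\Psi_{ss}+P\Psi=0$, then $\operatorname{div}\Psi$ solves the scalar wave equation with speed $c_2$, and each $\partial_i\Psi_j-\partial_j\Psi_i$ solves it with speed $c_1$. By the scalar case of $(U)$, these functions vanish at $s=0$ on the set of points joined to $x_0$ in $O$ by paths of length less than $l$. On this connected open set $\Psi(0,\cdot)$ is harmonic. It vanishes near $x_0$, so $\Psi(0,x_1)=0$.

Thus Theorem \ref{second} applies to the elastic system with jumps \eqref{jump}. It is finite-approximately controllable for $b>2d_*$, for every nonlinearity \eqref{kappa} satisfying $(H_1)$ and $(H_2)$.
\end{example}

\section{Conclusion}

For bounded nonlinearities of the form \eqref{kappa} satisfying $(H_1)$ and $(H_2)$, the linear condition $(H_0)$ yields finite-approximate controllability of \eqref{eq1} without compactness of the semigroup. The result contains the main theorem of \cite{AM}. It also covers wave and elastic systems in dimension at least two with jumps \eqref{jump}, controlled from any nonempty open set. For the wave equation the control time is sharp.

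The method has limits. We have shown that $(A_0)$ cannot replace $(H_0)$, but we do not claim that $(H_0)$ is necessary. Channels have small measure only when $n\ge2$, so the string with a scalar control considered in \cite[Theorem 5.1]{AM} is not covered. The proof also gives no bound on the state inside the channels. Such a bound would be the natural first step toward estimates of the control cost and toward unbounded nonlinearities.

\end{document}
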